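\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Risk-sensitive ergodic games with a common running cost]
{Risk-sensitive ergodic games with a common running cost: prescribed equilibrium costs and slow Dirichlet approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which sets of cost pairs arise from the stationary Nash equilibria of a two-player continuous-time game on the positive integers with risk-sensitive ergodic costs. All our games satisfy the hypotheses of the existence theorem of Ghosh, Golui, Pal and Pradhan. We require $c_2-\theta c_1$ to be constant, where $c_1,c_2$ are the running costs and $\theta\ne0,1$ is rational. For $\theta>0$ the players thus differ only in risk aversion. We show that every nonempty compact subset of a rectangle depending only on $\theta$ occurs. For games with eventually periodic rational data, the subsets that occur are exactly the effectively closed ones with an effectively closed component. One such game has no computable stationary equilibrium. In another, along an arithmetic progression of truncation sizes, the eigenvalues of the coupled Dirichlet problems approach the equilibrium costs more slowly than every computable sequence decreasing to zero. Against a fixed stationary opponent, the Dirichlet eigenvalues of these games converge geometrically.

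\vspace{2mm}\noindent
{\bf Keywords:} Risk-sensitive ergodic cost, stationary Nash equilibrium, coupled HJB equations, Dirichlet eigenvalue, universality, computability.
\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper is about two players who control a continuous-time Markov chain on a countable state space. Each of them minimizes the growth rate of the expected exponential of an accumulated cost. The one-player theory is surveyed in \cite{BB}. Biswas and Pradhan \cite{BP} solve the one-player problem under a Lyapunov condition by taking limits of Dirichlet eigenvalue problems on finite sets, and they give a convergent policy iteration. Stationary equilibria of nonzero-sum games with small costs were obtained in \cite{BG}, \cite{GKP}. Ghosh, Golui, Pal and Pradhan \cite{GGPP} combine the method of \cite{BP} with Fan's fixed point theorem. They prove that stationary equilibria exist and are precisely the minimizing selectors of a coupled system of Hamilton-Jacobi-Bellman (HJB) equations. Later existence results cover diffusions \cite{GKPP} and discrete-time chains on general state spaces \cite{BPPS}, and algorithms for the zero-sum case are given in \cite{CGGZ}. It is natural to hope for more than existence in \cite{GGPP}: some regularity of the set of equilibrium costs, a procedure that computes one of them, or an error bound for finite truncations. We show that the hypotheses of \cite{GGPP} yield none of these.

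The closest negative results that we know concern finite games. The equilibrium payoffs of a bimatrix game form a finite union of rectangles \cite{LSV}, and algebraic universality holds with three players \cite{Da}. Finding stationary equilibria of finite discounted stochastic games is PPAD-hard \cite{DGZ}, \cite{JMS}, \cite{HN}. Existence of a history dependent equilibrium with prescribed payoffs in a finite multiplayer stochastic game is undecidable, whereas the stationary version of that problem is decidable \cite{UW}. With one unbounded counter, termination values of zero-sum turn-based games can still be approximated \cite{BBEK}. Outside dynamic games, Orevkov \cite{Or} and Baigger \cite{Ba} found computable maps of the square without computable fixed points. Richter and Wong \cite{RW} transferred this to exchange economies, and Miller \cite{Mi} characterized the fixed point sets of computable maps; see also \cite{BLMP}. We use these results on fixed points. What we add is an exact embedding of fixed point problems into the coupled HJB equations, in which a difference in risk aversion can be the only source of conflict, and an analysis of what truncation does to it.

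Our games have two actions per player and bounded rates, and they return to state $1$ at a rate bounded away from zero. Their running costs depend only on the state and are constant outside four states. Moreover $c_2-\theta c_1$ is constant, for any given rational $\theta\neq0,1$. With risk-neutral players such a game would be a team problem if $\theta>0$ and a zero-sum game if $\theta<0$. We call a game periodic if its data are rational and eventually periodic in the state, apart from geometrically decaying jumps out of state $1$. Such a game is a single queue with batch moves and catastrophes, and it has a finite description. We prove the following.
\begin{enumerate}[(a)]
\item Every nonempty compact subset of a fixed rectangle is the set of stationary equilibrium costs of one of our games. It is that of a periodic game if and only if it is effectively closed and has an effectively closed component (Theorems \ref{real} and \ref{conv}).
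\item In a periodic game, the Dirichlet eigenvalues of a fixed stationary pair converge geometrically, uniformly in the pair. Those of the coupled problem can converge more slowly than every computable rate, along an arithmetic progression of truncation sizes. Any one such rate fails even for a game whose coupled HJB equations have a unique solution (Proposition \ref{geom} and Theorem \ref{slow}).
\item Some periodic game has no stationary equilibrium with a computable pair of costs. This cannot happen for $\theta\in\{0,1\}$. No algorithm finds a stationary equilibrium cost of every periodic game to within a certain fixed accuracy (Propositions \ref{noncomp} and \ref{undec}).
\end{enumerate}
Deviations may be history dependent, but the equilibria themselves are stationary, as in \cite{GGPP}. We make no claim about nonstationary equilibria, or about the birth-and-death example of \cite{GGPP}.

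Section 2 fixes the model. Section 3 contains the construction and its converse. Dirichlet approximations are treated in Section 4, and the two examples behind (c) in Section 5.

\section{The game model}
We use a special case of the model of \cite{GGPP}, whose results we cite by their numbers in the arXiv version. For $k\in\{1,2\}$ put $k'=3-k$.
\begin{itemize}
\item The state space is $S=\{1,2,\dots\}$.
\item Each player has the actions $0$ and $1$ at every state. A mixed action is identified with the weight $x_k\in[0,1]$ that it gives to action $1$.
\item The conservative transition rates $\pi_{ij}(x_1,x_2)$ and the cost rates $c_k(i,x_1,x_2)$ are affine in each $x_k$. They are therefore determined by their values at pure actions.
\end{itemize}
An admissible strategy is a $[0,1]$-valued process that is predictable for the state process $Y$. A stationary strategy is a map $v_k:S\to[0,1]$. The set $X$ of stationary pairs, with the product topology, is a Hilbert cube. Player $k$ minimizes
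\[
\rho_k^{v}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{v}\Big[e^{\int_0^Tc_k(Y(t),v_1(t),v_2(t))\,dt}\Big].
\]
A pair is a Nash equilibrium if no admissible unilateral deviation lowers the deviator's cost at any initial state.

\begin{assumption}\label{A}
There are constants $\Lambda>\kappa>C>0$ such that, for all actions,
\begin{enumerate}[(i)]
\item $-\pi_{ii}\le\Lambda$ and $0\le c_k\le C$ at every state;
\item $\pi_{i1}\ge\kappa$ for $i\ge2$;
\item the rates $\pi_{1j}$, $j\ge2$, are positive and do not depend on the actions.
\end{enumerate}
\end{assumption}

This implies Assumptions 2.1--2.3 of \cite{GGPP} with $i_0=1$. Only the Lyapunov condition needs comment. Take $W(1)=1$ and $W(i)=M$ for $i\geq2$. Then $\sum_j\pi_{ij}W(j)\le-\kappa(1-1/M)W(i)$ for $i\ge2$, and $\kappa(1-1/M)>C$ for large $M$.

From now on every game satisfies Assumption \ref{A}. For $v\in X$ the pair $\rho^v=(\rho^v_1,\rho^v_2)$ does not depend on the initial state (Lemma \ref{eig}). We study
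\[
\cE=\{\rho^v:\ v\in X\text{ is a Nash equilibrium}\}\subset\mathbb R^2.
\]

\begin{definition}
A game has \emph{ratio} $\theta$ if $c_2-\theta c_1$ is constant. It is \emph{periodic} if its rates and costs at pure actions are rational, and there are integers $N,d\ge1$ and a rational $p\in(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item For $i\ge2$, $\pi_{ij}=0$ unless $j\le N$ or $|j-i|\le N$.
\item For $i>2N$ we have $c_k(i+d,\cdot)=c_k(i,\cdot)$, $\pi_{1,i+d}=p\,\pi_{1i}$, and
\[
\pi_{i+d,j}=\pi_{ij}\quad(j\le N),\qquad \pi_{i+d,j+d}=\pi_{ij}\quad(|j-i|\le N).
\]
\end{enumerate}
\end{definition}

A periodic game is specified by finitely many rational numbers.

We use the standard notions of computable analysis \cite{We}. A point is \emph{computable} if a program approximates it to any requested accuracy. A map is computable if a program does the same for its value, given approximations of the argument. A subset of $\mathbb R^m$ is \emph{effectively closed} if its complement is the union of a computable sequence of open rational balls. A computable real function on a cube, or on $X$, has a computable modulus of continuity and a computable minimum, uniformly in parameters. Components are connected components and are nonempty.

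\begin{thm}[Miller \cite{Mi}; see also {\cite[Section 4]{BLMP}}]\label{miller}
A subset of $[0,1]^2$ is the fixed point set of a computable self-map of $[0,1]^2$ if and only if it is effectively closed and has an effectively closed component.
\end{thm}

Put $H_k(i,x;\psi)=\sum_j\pi_{ij}(x)\psi(j)+c_k(i,x)\psi(i)$. The coupled HJB equations ask for numbers $\rho_k\ge0$ and bounded functions $\psi_k$ such that, for some $v\in X$ and all $i,k$,
\begin{align}
\rho_k\psi_k(i)&=H_k(i,v(i);\psi_k),\qquad\psi_k(1)=1,\label{lin}\\
H_k(i,v(i);\psi_k)&=\min\{H_k(i,x;\psi_k):\ x\in[0,1]^2,\ x_{k'}=v_{k'}(i)\}.\label{min}
\end{align}
Our plan is to choose the game so that, after an affine change of the $\psi_k$, this system becomes a prescribed network of piecewise linear equations in which the eigenvalues no longer appear. We then let the network solve a fixed point problem. Throughout, $t^+=\max(t,0)$ and $\sigma(t)=\min(t^+,1)$.

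\section{Coupled HJB Equations and the Set of Equilibrium Costs}
The characterization in the first lemma is that of \cite[Theorems 3.1--3.3]{GGPP}. Under Assumption \ref{A} it has a short proof, which also gives the computability that we need.

\begin{lemma}\label{eig}
\begin{enumerate}[(1)]
\item For $v\in X$, equation \eqref{lin} has exactly one solution with $\rho_k\ge0$ and $\psi_k=\psi_k^v$ bounded. It satisfies $\rho_k=\rho^v_k(i)\le\|c_k\|_\infty$ for all $i$, and
\[
\kappa/(\Lambda+C)\le\psi_k^v\le U:=\kappa/(\kappa-C).
\]
The maps $v\mapsto\rho^v_k$ and $v\mapsto\psi^v_k(i)$ are continuous. In a periodic game they are computable, uniformly in $i$.
\item For $v\in X$ the following are equivalent: $v$ is a Nash equilibrium; no player gains by a stationary deviation; \eqref{min} holds with $\psi_k=\psi_k^v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $v$ and $k$. For $\rho\ge0$, the equations \eqref{lin} with $i\ge2$ say that $\psi$ is a fixed point of
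\[
T\psi(i)=\frac{\pi_{i1}+\sum_{j\ne1,i}\pi_{ij}\psi(j)}{\rho-\pi_{ii}-c_k(i)} .
\]
This map is monotone and contracts the supremum norm by the factor $(\Lambda-\kappa)/(\Lambda-C)<1$. Its fixed point $\psi_\rho$ is continuous and nonincreasing in $\rho$. Comparison with constants gives $\kappa/(\Lambda+\rho)\le\psi_\rho\le U$, $\psi_0\ge1$ and $\psi_{\|c_k\|_\infty}\le1$. The equation at state $1$ is
\[
\Psi(\rho):=\sum_{j\ge2}\pi_{1j}(\psi_\rho(j)-1)+c_k(1)-\rho=0 .
\]
Here $\Psi(\rho)+\rho$ is nonincreasing and $\Psi(0)\ge0\ge\Psi(\|c_k\|_\infty)$, so there is exactly one root. By Dynkin's formula, $e^{\int_0^t(c_k-\rho)ds}\psi(Y(t))$ is then a martingale. As $\psi$ lies between positive constants, the root is the cost from every initial state.

The iterates $T^m1(i)$ are continuous in $(v,\rho)$ and converge uniformly at a known rate. Since $\Psi$ has slope at most $-1$, continuity follows. In a periodic game each $T^m1(i)$ is an explicit rational function of $\rho$ and finitely many coordinates of $v$, and the series in $\Psi$ has a geometric tail. This gives computability.

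(2) If \eqref{min} holds, the process above is a submartingale under every admissible deviation of player $k$, so $v$ is an equilibrium. Suppose instead that \eqref{min} fails for player $k$ at state $i$. Replace $v_k(i)$ by a minimizer, and mark the new objects by a tilde. Let $\rho=\rho_k^v$. If $i\ge2$, then $\tilde T\psi_\rho\le\psi_\rho$, strictly at $i$. Hence $\tilde\psi_\rho\le\psi_\rho$, strictly at $i$, and $\tilde\Psi(\rho)<0$ because $\pi_{1i}>0$. If $i=1$, then $\tilde\Psi(\rho)<0$ directly. In both cases this stationary deviation lowers the cost.
\end{proof}

\subsection{Networks}
A \emph{network} is a set of nodes, divided into finite levels $0,1,2,\dots$ of bounded size. Each node $i$ has a colour, $1$ or $2$, and carries an unknown $w_i\in[0,1]$. There are two kinds of nodes.
\begin{itemize}
\item A \emph{gate} imposes an equation $w_i=\sigma(b_i+\sum_jm_{ij}w_j)$. The sum is over nodes of the same colour in the same or an adjacent level. The coefficients are bounded over the network.
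\item A \emph{link} has colour $2$ and is attached to a gate $j$ of colour $1$ in its level. It requires $w_i=1$ if $w_j>\frac12$, and $w_i=0$ if $w_j<\frac12$.
\end{itemize}
Two gates $o_1,o_2$ of level $0$, of colours $1$ and $2$, are singled out. The \emph{output set} consists of the pairs $(w_{o_1},w_{o_2})$ over all solutions $w$. A network is \emph{periodic} if its coefficients are rational and, from some level on, the levels with their equations are translates of one another.

\begin{lemma}\label{red}
By adding gates whose values are determined by the old unknowns, every network can be put in the following \emph{reduced} form. Periodicity is preserved.
\begin{enumerate}[(i)]
\item Every gate has the form $w_i=(q_i-\sum_{j\ne i}a_{ij}w_j)^+$ with $0\le q_i\le1$ and $a_{ij}\ge0$.
\item For each link $i$, attached to $j$, its level contains gates $i^+,i^-$ of colour $1$ whose values are forced to be $(w_j-\frac12)^+$ and $(\frac12-w_j)^+$.
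\item The nodes are partitioned into pairs $\{i,\hat\imath\}$ of equal level and colour, where $\hat\imath$ is the gate $w_{\hat\imath}=(1-w_i)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each node $j$ add a gate $w_{\bar\jmath}=(1-w_j)^+$. In the equation of an original gate $i$, substitute $w_j=1-w_{\bar\jmath}$ wherever $m_{ij}>0$. The argument of $\sigma$ becomes $q-\sum_j a_jw_j$ with $a_j\ge0$. If $q<0$ the gate has value $0$, and we replace $q$ by $0$. With $M=\max(q,1)$, the equation is equivalent to
\[
w_{i'}=\Big(\frac qM-\sum_j\frac{a_j}Mw_j\Big)^+,\qquad w_{i''}=(1-Mw_{i'})^+,\qquad w_i=(1-w_{i''})^+ .
\]
For (ii) add $w_{i^+}=(\frac12-w_{\bar\jmath})^+$ and $w_{i^-}=(\frac12-w_j)^+$. Finally give every node now present a new partner as in (iii). Each new gate is placed in the level of the node for which it was introduced.
\end{proof}

\subsection{The game of a network}
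Fix a rational $\theta\notin\{0,1\}$. Put $\theta_1=1$, $\theta_2=\theta$ and $\eta=1/(8\max(1,|\theta|))$. Given a reduced network, we take as states: state $1$, five \emph{terminal} states $t_0,t_1^\pm,t_2^\pm$, four \emph{relays} $\omega\in\{-4,4\}^2$, and the nodes, level by level. They are numbered in this order. Relays and nodes are called \emph{inner} states.

Let $c(t_1^\pm)=c(t_2^\pm)=\pm\eta$, let $c=0$ elsewhere, and set
\[
c_k=\theta_kc+\eta|\theta_k|\in[0,\tfrac14].
\]
From a terminal state $t$ the chain can only jump to state $1$. It does so at the rate $r(t)$, where
\[
r(t_0)=1,\qquad r(t_k^\pm)=1\pm\theta_{k'}\eta .
\]
Write $\rho_k=\eta|\theta_k|+\xi_k$. By Lemma \ref{eig}, $|\xi_k|\le\eta|\theta_k|$. With Section 4 in mind, we work on the larger interval $J_k=[-2\eta|\theta_k|,2\eta|\theta_k|]$. At a terminal state, \eqref{lin} reads $\psi_k(t)=f_k(t,\xi_k)$, where
\[
f_k(t,\xi)=\frac{r(t)}{r(t)+\xi-\theta_kc(t)} .
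\]
The denominator is at least $\frac12$ on $J_k$. Direct calculation gives
\begin{align}
\tfrac12\big(f_k(t_{k'}^+,\xi)+f_k(t_{k'}^-,\xi)\big)-f_k(t_0,\xi)&=0,\label{neutral}\\
\tfrac12\big(f_k(t_k^+,\xi)+f_k(t_k^-,\xi)\big)-f_k(t_0,\xi)&=\delta_k(\xi),\notag
\end{align}
where
\[
\delta_k(\xi)=\frac{\eta^2(\theta_k-\theta_{k'})(\theta_k+\theta_{k'}\xi)}{(1+\xi)\big((1+\xi)^2-\eta^2(1-\theta)^2\big)} .
\]
On $J_k$ this denominator is positive and $|\theta_{k'}\xi|\le|\theta_k|/4$. So $\delta_k$ has a constant sign $e_k\in\{-1,1\}$ there. Thus replacing $t_0$ by a fair lottery on $t_k^\pm$ matters to player $k$ and not to the opponent, whatever the eigenvalues are. This is what the condition $\theta\notin\{0,1\}$ provides.

For $\alpha\in[-4,4]^2$ define probability vectors $\lambda_\alpha$ on the terminal states and $\mu_\alpha$ on the relays by
\[
\lambda_\alpha(t_k^\pm)=\frac{4+e_k\alpha_k}{32},\qquad
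\mu_\alpha(\omega)=\prod_{k=1}^2\frac12\Big(1+\frac{\alpha_k\omega_k}{16}\Big),
\]
with the remaining mass of $\lambda_\alpha$ at $t_0$. The mean of $\mu_\alpha$ is $\alpha$. By \eqref{neutral},
\[
\sum_t\lambda_\alpha(t)f_k(t,\xi)=L_k(\xi,\alpha_k),\qquad
L_k(\xi,z):=\frac1{1+\xi}+\frac{\delta_k(\xi)}4+z\Delta_k(\xi),
\]
where $\Delta_k=|\delta_k|/16>0$.

Every inner state jumps to state $1$ at rate $1$ and to the terminal states at the rates $\lambda_\alpha$. We call $\alpha$ its \emph{charge}. The charges and all further jumps are as follows.
\begin{itemize}
\item The relay $\omega$ has charge $\omega$ and no further jumps.
\item At a gate $i$ of colour $k$, let $x$ be the action of player $k$ and $y$ that of player $k'$. Put $A_i=\sum_ja_{ij}$. The charge is given by $\alpha_k=2y$ and $\alpha_{k'}=y(1-2x)$. The chain jumps to node $j$ at rate $xa_{ij}$. It jumps to the relays at the rates $x(A_i+1)\mu_\gamma$, where $\gamma_k=4y-q_i/(A_i+1)$ and $\gamma_{k'}=0$.
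\item At a link $i$, let $x$ be the action of player $1$. The charge is $(0,x)$. The chain jumps to $i^+$ at rate $1-x$, to $i^-$ at rate $x$, and to the relays at the rates $\mu_{(0,2x)}$.
\end{itemize}
Finally, state $1$ jumps to the terminal states at the rates $\lambda_{(0,0)}$, to the relays at the rates $\mu_{(0,0)}$, and to node $j$ at rate $p_j+I_{\{o_1,o_2\}}(j)$. Within each colour, $p_j$ is proportional to $2^{-\mathrm{level}(j)}$ and $\sum_jp_j=1$.

All rates are affine in each action, so these formulas hold for mixed actions too. The game has ratio $\theta$ and satisfies Assumption \ref{A} with $\kappa=\frac78$ and $C=\frac14$. It is periodic if the network is.

For $\xi\in J_k$ and $s\in[0,1]$ let
\[
h_k(\xi,s)=L_k(\xi,0)+\frac{5\big(1+L_k(\xi,\frac{2s+1}{10})\big)}{2+\xi}-6-\xi .
\]
Each $f_k(t,\cdot)$ is positive and decreasing, so $\partial_\xi h_k\le-1$. Also $\partial_sh_k>0$. At $\xi=\eta|\theta_k|$ we have $f_k\le1$ and hence $h_k<0$. At $\xi=-\eta|\theta_k|$ we have $f_k\ge1$ and hence $h_k>0$. Let $G_k(s)$ be $\eta|\theta_k|$ plus the unique root of $h_k(\cdot,s)$. Then $G_k$ is positive, computable and $C^1$, and $G_k'>0$. So $G(s_1,s_2)=(G_1(s_1),G_2(s_2))$ is a computable homeomorphism of $[0,1]^2$ onto a rectangle $Q$. Both $G$ and $Q$ depend only on $\theta$.

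\begin{lemma}\label{game}
For the game of a reduced network, $\cE$ is the image of the output set under $G$. If the network has only one solution, then the coupled HJB equations have only one solution $(\rho_1,\psi_1,\rho_2,\psi_2)$.
\end{lemma}

\begin{proof}
Let $v$ be a stationary equilibrium, with eigenpairs $(\rho_k,\psi_k)$. Put $\beta_k=1/(2+\xi_k)$, and define bounded functions $z_k$ on the inner states by
\begin{equation}\label{z}
\psi_k(i)=\beta_k\big(1+L_k(\xi_k,z_k(i))\big).
\end{equation}
At an inner state $i$ with charge $\alpha$, equation \eqref{lin} is
\[
\xi_k\psi_k(i)=1+L_k(\xi_k,\alpha_k)-2\psi_k(i)+\sum_{j\text{ inner}}\pi_{ij}\big(\psi_k(j)-\psi_k(i)\big).
\]
Substituting \eqref{z} and dividing by $\Delta_k>0$, we get
\begin{equation}\label{zeq}
z_k(i)=\alpha_k+\beta_k\sum_{j\text{ inner}}\pi_{ij}\big(z_k(j)-z_k(i)\big).
\end{equation}
Condition \eqref{min} says that $v_k(i)$ minimizes the right side of \eqref{zeq}, with $z_k$ and $v_{k'}(i)$ held fixed. At a relay, $z_k(\omega)=\omega_k$.

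\emph{Step 1: gates.} Fix a colour $k$. Suppose that $z_k\in[0,1]$ and $z_{k'}=0$ at all links of that colour; for $k=1$ there are none. We show that $z_k$ satisfies the gate equations of colour $k$, and that $z_{k'}$ vanishes at these gates.

At such a gate put $x=v_k(i)$ and $y=v_{k'}(i)$. Then \eqref{zeq} becomes
\begin{align}
z_k(i)&=2y+\beta_kxB_i,\label{own}\\
z_{k'}(i)&=y(1-2x)+\beta_{k'}x\Big[\sum_ja_{ij}z_{k'}(j)-(2A_i+1)z_{k'}(i)\Big],\label{opp}
\end{align}
where
\[
B_i=\sum_ja_{ij}z_k(j)+2y-q_i+(2A_i+1)\big(2y-z_k(i)\big).
\]
Here $x$ minimizes $xB_i$ and $y$ minimizes $y(1-2x)$. If $B_i>0$, then $x=y=0$ and $z_k(i)=0$. If $B_i=0$, then $z_k(i)=2y\ge0$. If $B_i<0$, then $x=y=1$ and $z_k(i)=2+\beta_kB_i$, so that
\begin{equation}\label{neg}
\big(1+\beta_k(2A_i+1)\big)B_i=\sum_ja_{ij}z_k(j)+2-q_i .
\end{equation}
Let $m=\min(0,\inf z_k)$, the infimum being over the nodes of colour $k$. The right side of \eqref{neg} is at least $A_im+1$. So $z_k(i)\ge2+m$ in the third case. The three cases together give $m\ge\min(0,2+m)$, which forces $m=0$. Now \eqref{neg} shows that the third case does not occur. Therefore $z_k(i)=2y\geq0$ and
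\[
B_i=z_k(i)-\Big(q_i-\sum_ja_{ij}z_k(j)\Big)\ge0,\qquad z_k(i)B_i=0 .
\]
This is the gate equation, and it gives $z_k(i)\le1$.

In particular $y<1$, so the minimum value $y(1-2x)$ is $0$. Then \eqref{opp} yields $|z_{k'}(i)|\le\frac12\sup|z_{k'}|$, the supremum being over the nodes of colour $k$. Hence $z_{k'}=0$ on these nodes.

\emph{Step 2: links.} Apply Step 1 to colour $1$. At a link $i$ attached to $j$, with $x=v_1(i)$, we have
\[
z_1(i)=\beta_1\big[(1-x)z_1(i^+)+xz_1(i^-)-2z_1(i)\big].
\]
By Lemma \ref{red}(ii) and minimality, $x=1$ if $z_1(j)>\frac12$ and $x=0$ if $z_1(j)<\frac12$. In all cases $z_1(i)=0$. Since $z_2(i^\pm)=0$, the equation of player $2$ is $z_2(i)=x+\beta_2[2x-2z_2(i)]$. Thus $z_2(i)=x$.

\emph{Step 3: state $1$.} Step 1 now applies to colour $2$. Setting $w_i=z_k(i)$ for $i$ of colour $k$, we obtain a solution of the network. The total rate from state $1$ to the inner states is $5$. By Lemma \ref{red}(iii),
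\begin{equation}\label{hub}
\sum_{j\text{ inner}}\pi_{1j}z_k(j)=\tfrac12+w_{o_k}.
\end{equation}
So \eqref{lin} at state $1$ reads $h_k(\xi_k,w_{o_k})=0$, that is, $\rho_k=G_k(w_{o_k})$. Thus $w$ determines $\rho_k$, and then $\psi_k$ as well.

\emph{Step 4: the converse.} Let $w$ solve the network. Put $\rho_k=G_k(w_{o_k})$. Let $z_k$ equal $w$ on colour $k$, $0$ on colour $k'$, and $\omega_k$ at the relay $\omega$. Define $\psi_k$ by \eqref{z}, by $\psi_k(t)=f_k(t,\xi_k)$ and by $\psi_k(1)=1$. At a gate choose $y=w_i/2$. If $w_i>0$, then $B_i=0$ and we choose $x=\frac12$. If $w_i=0$, then $B_i\ge0$ and we choose $x=0$. At a link choose $x=w_i$. The remaining actions have no effect. The formulas above show that \eqref{lin} and \eqref{min} hold. By Lemma \ref{eig}, this pair is an equilibrium with costs $(\rho_1,\rho_2)$.
\end{proof}

Enforcing a gate through a player's indifference is a device from the complexity theory of equilibria \cite{DGP}, \cite{DGZ}, \cite{JMS}. Here it has to be exact at infinitely many states, with unknown eigenvalues and only one running cost.

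\subsection{The realization of a given set}
Let $F$ be a continuous self-map of $[0,1]^2$. A \emph{list} for $F$ is a sequence of centres $\zeta_n\in[0,1)^2$ and radii $R_n^{k,\pm}\in[0,1)$, $n\ge0$, all dyadic rationals, such that for $s\in[0,1]^2$, $k=1,2$ and both signs,
\begin{equation}\label{list}
\pm\big(F_k(s)-s_k\big)>0\iff\|s-\zeta_n\|_1<R_n^{k,\pm}\ \text{ for some }n .
\end{equation}
The sets on the left are relatively open, so a list exists. If $F$ is computable, a computable list can be obtained from a program for $F$: enumerate the closed dyadic balls on which the left inequality holds, and pad with zero radii.

Fix a rational $a\in(0,\frac12]$ such that
\begin{equation}\label{a}
a\,\frac{1+L_1(\xi,0)}{\Delta_1(\xi)}\le\frac12\qquad\text{for all }\xi\in J_1 .
\end{equation}
This constant, and the gates $b_n^k$ below, will matter only in Section 4.

\begin{lemma}\label{fix}
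There is a network with output set $\Fix F$. If $F$ has a computable list, the network can be taken periodic and can be computed from a program for the list.
\end{lemma}

\begin{proof}
At first let $\zeta_n$ and $R_n^{k,\pm}$ be the values of constant gates of colour $1$ in level $n$. Level $n$ also contains unknowns $s_n=(s_{n,1},s_{n,2})$, $\varphi_n^{k,\pm}$, $b_n^k$, $g_n^k$ and $\tau_n$ of colour $1$. They are subject to
\begin{align*}
\varphi_n^{k,\pm}&=\sigma\big(R_n^{k,\pm}-\|s_n-\zeta_n\|_1\big),\qquad b_n^k=\sigma\big(\tfrac12-ag_{n+1}^k\big),\\
g_n^k&=\tfrac14\big(1+\varphi_n^{k,+}-\varphi_n^{k,-}\big)+\tfrac12\sigma\big((\tfrac12-b_n^k)/a\big),\\
s_{0,k}&=\sigma\big(s_{0,k}+g_0^k-\tfrac12\big),\qquad s_{n+1}=s_n,\\
\tau_0&=s_{0,2},\qquad \tau_{n+1}=2\tau_n-2\sigma(2\tau_n-1).
\end{align*}
In colour $2$, level $n$ contains a link $\ell_n$ attached to $\tau_n$, and an unknown
\[
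\tilde\tau_n=\ell_n+\sigma\big(\tfrac12\tilde\tau_{n+1}-\ell_n\big)-\sigma\big(\ell_n+\tfrac12\tilde\tau_{n+1}-1\big).
\]
These are gate equations. Indeed, $|t|=\sigma(t)+\sigma(-t)$ for $|t|\le1$, each inner $\sigma$ is a further gate in the level of the unknown being defined, and all right sides lie in $[0,1]$. The outputs are $s_{0,1}$ and $\tilde\tau_0$.

Leave aside the equation for $s_0$ for a moment. Then $s=s_0$ determines all unknowns of colour $1$. In particular, the last term of $g_n^k$ equals $\frac12g_{n+1}^k$, and boundedness gives
\[
g_0^k-\tfrac12=\sum_{n\ge0}2^{-n-2}\big(\varphi_n^{k,+}-\varphi_n^{k,-}\big).
\]
By \eqref{list}, this number has the sign of $F_k(s)-s_k$. If the sign is positive then $s_k<1$, and if it is negative then $s_k>0$. Hence the equation for $s_0$ holds exactly when $F(s)=s$.

Next, $\tilde\tau_n$ is the point of $[\frac12\tilde\tau_{n+1},1-\frac12\tilde\tau_{n+1}]$ nearest to $\ell_n$. For fixed $\ell_n$ this is a $\frac12$-Lipschitz function of $\tilde\tau_{n+1}$. So each choice of the links admits at most one sequence $\tilde\tau$ in $[0,1]$. We check that $\tilde\tau=\tau$ always works. If $\tau_n<\frac12$, then $\ell_n=0$ and $\tau_n=\frac12\tau_{n+1}$. If $\tau_n>\frac12$, then $\ell_n=1$ and $\tau_n=1-\frac12\tau_{n+1}$. If $\tau_n=\frac12$, then $\tau_{n+1}=1$ and the interval is $\{\frac12\}$, so the value of $\ell_n$ is immaterial. (The links carry the Gray code of $s_2$, whose ambiguous digit is harmless; compare \cite{Ts}.) Thus $\tilde\tau_0=s_2$, and the output set is $\Fix F$.

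Now let the list be computable. Only the constant gates violate periodicity. We generate them by a piecewise linear simulation of a machine, as in \cite{KCG}, \cite{SS}. Counter machines compute all computable functions \cite{Min}. Equip one with six registers with values in $[0,1]$, and with instructions that apply $t\mapsto0$, $t\mapsto t/2$ or $t\mapsto(t+1)/2$ to a register. For $m=0,1,\dots$, the machine computes entry $m$ of the list, writes its six numbers into the registers digit by digit, and then passes through a marked line of its program.

Encode a configuration by a vector $\mathbf x\in[0,1]^D$. It consists of an indicator $\iota_l$ for each program line $l$, the six registers, and the number $2^{-j}$ for each counter holding $j$. On the code $t$ of a counter, increment, decrement and the test for zero are $t/2$, $\sigma(2t)$ and $\sigma(2t-1)$. So line $l$ acts by a map $T_l$ each of whose coordinates is $\sigma$ of a rational affine function. One step of the machine is, coordinatewise,
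\[
\mathbf x_{n+1}=\sigma\Big(\sum_l\sigma\big(T_l(\mathbf x_n)+\iota_l(\mathbf x_n)-1\big)\Big).
\]
Put $\mathbf x_n$ in level $n$, with $\mathbf x_0$ constant. Let $\zeta_n$ be the first two registers. Let the radii be $\sigma(t+\iota_*-1)$, where $t$ runs over the other four registers and $\iota_*$ is the indicator of the marked line. This produces the given list, interspersed with entries whose radii vanish. Entry $m$ appears at a level $n\ge m$. The resulting network is periodic, and its construction is effective.
\end{proof}

\begin{thm}\label{real}
Let $\theta\notin\{0,1\}$ be rational, and let $Z\subset Q$ be nonempty and compact. Then $\cE=Z$ for some game of ratio $\theta$ satisfying Assumption \ref{A}. If $Z$ is effectively closed and has an effectively closed component, the game can be taken periodic.
\end{thm}

\begin{proof}
Put $Z'=G^{-1}(Z)$ and choose $s^*\in Z'$. As in \cite{Ro}, the map
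\[
F(s)=s+\min\big(1,\dist(s,Z')\big)(s^*-s)
\]
has $\Fix F=Z'$. Under the additional hypothesis, $Z'$ is effectively closed and has an effectively closed component, because $G$ is a computable homeomorphism. Theorem \ref{miller} then provides a computable $F$ with $\Fix F=Z'$. In either case apply Lemmas \ref{fix}, \ref{red} and \ref{game}.
\end{proof}

The next theorem shows that periodic games can do no more, whatever their costs, and that the excluded ratios are true exceptions. Its proof adapts the finite-dimensional index argument behind Theorem \ref{miller}.

\begin{thm}\label{conv}
For every periodic game satisfying Assumption \ref{A}, the following hold.
\begin{enumerate}[(1)]
\item $\cE$ is compact, is effectively closed and has an effectively closed component.
\item For each $k$ there is a stationary equilibrium in which $\rho_k$ is computable.
\item If the game has ratio $0$ or $1$, then $\cE$ contains a computable point.
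\end{enumerate}
\end{thm}

\begin{proof}
(1) Enumerate the coordinates of $X$, and use the norm $\|v\|=\sum_{l\geq1}2^{-l}|v^{(l)}|$. Let $\Gamma_k^v(i)$ be the slope of $H_k(i,x;\psi_k^v)$ in $x_k$ when $x_{k'}=v_{k'}(i)$. Define
\[
\Phi(v)_k(i)=\sigma\big(v_k(i)-\Gamma_k^v(i)\big).
\]
By Lemma \ref{eig}, $\Phi:X\to X$ is computable and its fixed points are the stationary equilibria. So $\cE$ is compact. It is the zero set of the computable function $s\mapsto\min_v(\|v-\Phi(v)\|+|\rho^v-s|)$, hence effectively closed. Consequently there is a computable decreasing sequence $K_n$ of finite unions of closed dyadic squares with $\bigcap_nK_n=\cE$.

Let $P$ be a component of $K_n$. Choose a rational $\delta>0$ smaller than $\dist(P,K_n\setminus P)$, and put $u(v)=\dist(\rho^v,P)-\delta$. Then $u\ne0$ on $\Fix\Phi$. Let $\operatorname{ind}P$ be the fixed point index of $\Phi$ on the open subset $\{u<0\}$ of the compact convex set $X$. We use its normalization, additivity, homotopy and contraction properties \cite[\S12]{GD}. By the first two, the indices of the components of $K_0$ sum to $1$, and $\operatorname{ind}P$ is the sum of the indices of the components of $K_{n+1}$ inside $P$.

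We claim that $\operatorname{ind}P$ can be computed. The function $\|v-\Phi(v)\|+|u(v)|$ has a positive computable minimum, so we can find $m$ such that it exceeds $2^{-m}$. Obtain $\Phi_m$ from $\Phi$ by setting all coordinates after the $m$th to zero. Then $\|\Phi-\Phi_m\|\le2^{-m}$, and the linear homotopy between them has no fixed point on $\{u=0\}$. By homotopy and contraction, $\operatorname{ind}P$ is the index of $\Phi_m|_{[0,1]^m}$ on $\{u<0\}\cap[0,1]^m$. This is the Brouwer degree at $0$ of $x-\Phi_m(\sigma x)$ on $\{x\in(-1,2)^m:u(\sigma x)<0\}$, where $\sigma$ acts coordinatewise. We can compute a number $\epsilon\in(0,1)$ with $|x-\Phi_m(\sigma x)|+|u(\sigma x)|>\epsilon$ on $[-1,2]^m$. Replacing both functions by rational piecewise linear ones within $\epsilon/4$ does not change the degree. That degree is a finite signed count, and the claim follows.

We can therefore compute nested components $P_n$ of $K_n$ with nonzero index. Their intersection $P_\infty$ is nonempty, connected and effectively closed. Every connected subset of $\cE$ that meets $P_\infty$ lies in each $P_n$. So $P_\infty$ is a component of $\cE$.

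(2) The $k$th projection of $P_\infty$ is an interval. Either it contains a rational, or it is a single point. In the second case the projections of the $P_n$ shrink to that point, which is then computable.

(3) For ratio $1$, minimize $\rho_1^v$ over $X$. For ratio $0$, minimize it over the pairs with $v_2\equiv0$. By Lemma \ref{eig}, a minimizer is an equilibrium and the minimum is computable. The cost of player $2$ is that minimum plus a rational constant in the first case, and a rational constant in the second.
\end{proof}

\begin{remark}
Multiplying all rates and costs by a positive rational multiplies $\cE$ by it. Up to a rational translation, the restriction $Z\subset Q$ in Theorem \ref{real} can therefore be dropped.
\end{remark}

\begin{remark}
Infinitely many states are needed. Suppose that $S$ is finite, and fix the support of every $v_k(i)$. Then \eqref{lin}--\eqref{min} split into a semialgebraic condition on $(v_2,\rho_1,\psi_1)$ and another on $(v_1,\rho_2,\psi_2)$. So $\cE$ is a finite union of products of intervals, as for bimatrix games \cite{LSV}. This is why Lemma \ref{fix} uses infinitely many links to pass one real number from one player to the other.
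\end{remark}

\section{Dirichlet Eigenvalues and Their Rate of Convergence}
Let $\cD_n=\{1,\dots,n\}$. For $v\in X$, let $M$ be the restriction to $\cD_n$ of the matrix of the linear map $\psi\mapsto H_k(\cdot,v(\cdot);\psi)$. It is irreducible and has nonnegative off-diagonal entries. Denote its Perron eigenvalue by $\rho_{k,n}^v$. Let $\psi_{k,n}^v$ be its positive eigenvector, normalized at state $1$ and extended by zero outside $\cD_n$. The Dirichlet eigenvalue of \cite[Lemma 3.2]{GGPP}, for player $1$ against a fixed $v_2$, is $\min_{v_1}\rho^v_{1,n}$.

In \cite{GGPP} the limit $n\to\infty$ is taken first and the fixed point afterwards. A finite computation must reverse this order. We say that $v$ \emph{solves the coupled Dirichlet problem} on $\cD_n$ if \eqref{min} holds with $\psi_k=\psi_{k,n}^v$ for $k=1,2$ and all $i\in\cD_n$. Solutions exist by Brouwer's theorem, applied to the analogue of $\Phi$.

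\begin{proposition}\label{geom}
For a periodic game satisfying Assumption \ref{A}, there are $K<\infty$ and $b>1$ such that
\[
0\le\rho_k^v-\rho_{k,n}^v\le Kb^{-n}\qquad\text{for all }v\in X,\ k\text{ and }n .
\]
If $v^n$ solves the coupled Dirichlet problem on $\cD_n$, then no player gains more than $Kb^{-n}$ by a stationary deviation from $v^n$. Moreover, the distance from $(\rho_{1,n}^{v^n},\rho_{2,n}^{v^n})$ to $\cE$ tends to zero.
\end{proposition}

\begin{proof}
Drop $v$ and $k$ from the notation. Let $\nu$ be the left Perron vector of $M$, normalized to have sum $1$. Since $M\psi\le\rho\psi$ on $\cD_n$, we have $\rho_n\le\rho\le C$. The first coordinate of $\nu M=\rho_n\nu$ gives $(C+\Lambda)\nu(1)\ge\kappa(1-\nu(1))$. So $\nu(1)\ge\kappa/(\kappa+\Lambda+C)$.

Choose $b>1$ with $pb^d<1$ and $\Lambda(b^N-1)\le\kappa-C$. Put $V(i)=b^i$. For $i\ge2$,
\[
H(i,v(i);V)\le\big(\Lambda(b^N-1)-\kappa+C\big)b^i+\kappa b\le\kappa b .
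\]
As $\sum_{j\geq2}\pi_{1j}b^j<\infty$, we get $H(i,v(i);V)\le K_1$ for all $i$ and $v$. The function $\phi=(\psi-Ub^{-n}V)^+$ vanishes outside $\cD_n$. Treating the states with $\phi>0$ and with $\phi=0$ separately, we find
\[
M\phi\ge\rho\phi-UK_1b^{-n}\qquad\text{on }\cD_n .
\]
Pairing with $\nu$ gives $(\rho-\rho_n)\nu(1)\phi(1)\le UK_1b^{-n}$. Here $\phi(1)\ge\frac12$ for large $n$. Since $\rho_n\ge-\Lambda$, the remaining $n$ are covered by enlarging $K$.

Let $\tilde v$ arise from $v^n$ by a stationary deviation of player $k$. By \eqref{min}, its matrix satisfies $\tilde M\psi_{k,n}^{v^n}\ge\rho_{k,n}^{v^n}\psi_{k,n}^{v^n}$. Hence
\[
\rho_k^{\tilde v}\ge\rho_{k,n}^{\tilde v}\ge\rho_{k,n}^{v^n}\ge\rho_k^{v^n}-Kb^{-n}.
\]
By Lemma \ref{eig}, every limit point of $(v^n)$ is an equilibrium. The last assertion follows from compactness of $X$.
\end{proof}

So each player's own Dirichlet eigenvalues converge geometrically, uniformly in the opponent's strategy. We now show that coupling can destroy every computable error bound. A \emph{rate} is a computable nonincreasing sequence of positive rationals $\varepsilon_n$ tending to zero. Put
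\[
\mathrm{err}_n=\inf\big\{|\rho_{1,n}^v-\rho_1|:\ v\text{ solves the coupled Dirichlet problem on }\cD_n,\ (\rho_1,\rho_2)\in\cE\big\}.
\]
This compares the most favourable Dirichlet solution with the nearest equilibrium cost.

\begin{thm}\label{slow}
Let $\theta\notin\{0,1\}$ be rational.
\begin{enumerate}[(1)]
\item There are a periodic game of ratio $\theta$ and an arithmetic progression along which $\mathrm{err}_n/\varepsilon_n\to\infty$ for every rate $(\varepsilon_n)$.
\item For every rate $(\varepsilon_n)$ there is a periodic game of ratio $\theta$ whose coupled HJB equations have only one solution $(\rho_1,\psi_1,\rho_2,\psi_2)$, and for which $\mathrm{err}_n/\varepsilon_n\to\infty$ along an arithmetic progression.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\chi_m$ be a computable nondecreasing sequence of rationals in $[0,1]$, with limit $\chi$. The map $F(s)=(\max(s_1,\chi),0)$ has $\Fix F=[\chi,1]\times\{0\}$. It has the following computable list, even if $\chi$ is not computable. Run through all dyadic pairs $(\zeta,R)\in[0,1)^2\times[0,1)$, each infinitely often, and write $\zeta=(\zeta^1,\zeta^2)$. At step $m$ use the centre $\zeta$. Put $R_m^{1,+}=R$ if $\zeta^1+R\le\chi_m$, put $R_m^{2,-}=R$ if $R\le\zeta^2$, and let all other radii be zero.

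Form the periodic game given by Lemmas \ref{fix}, \ref{red} and \ref{game}. Every point of $\cE$ has $\rho_1\ge G_1(\chi)$. Let $n=n(m)\geq m$ be the last state of level $m$. For large $m$ these numbers form an arithmetic progression. We claim that for large $m$ every solution $v$ of the coupled Dirichlet problem on $\cD_n$ satisfies
\begin{equation}\label{claim}
\rho_{1,n}^v\le G_1(\chi_m).
\end{equation}

By Proposition \ref{geom}, $\xi_k:=\rho_{k,n}^v-\eta|\theta_k|$ lies in $J_k$ for large $m$. Define $z_k$ by \eqref{z} with $\psi_k=\psi_{k,n}^v$. Then \eqref{zeq} and its minimality condition hold at the inner states of $\cD_n$. Outside $\cD_n$, the function $z_1$ equals
\[
z_*=-\frac{1+L_1(\xi_1,0)}{\Delta_1(\xi_1)}<0,
\]
and $a|z_*|\le\frac12$ by \eqref{a}.

Only two gates of colour $1$ in $\cD_n$ have an input outside $\cD_n$. They are the gates $i'$ that Lemma \ref{red} introduces for $b_m^1$ and $b_m^2$. Each has the constant $\frac12$ and a single input, with coefficient $a$. Absorb this input into the constant, which becomes $\frac12+a|z_*|\in[\frac12,1]$. In Step 1 of Lemma \ref{game}, the derivation of the gate equations uses only $0\le q_i\le1$ and $\sum_ja_{ij}\le A_i$, and it does not use the values of $z_2$. So $z_1$ satisfies the colour $1$ equations of levels $0,\dots,m$, except that those for $b_m^k$ are replaced by $b_m^k=\frac12+a|z_*|$. The last term of $g_m^k$ therefore vanishes, and
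\[
g_0^1-\tfrac12=\sum_{l=0}^m2^{-l-2}\big(\varphi_l^{1,+}-\varphi_l^{1,-}\big)-2^{-m-2}.
\]
Only entries $0,\dots,m$ of the list can appear in these levels. If $s_{0,1}>\chi_m$, then $\varphi_l^{1,+}=0$ for $l\le m$, and so $g_0^1<\frac12$. As $s_{0,1}>0$, this contradicts the equation for $s_{0,1}$. Hence $s_{0,1}\le\chi_m$.

As in Step 2, $z_1=0$ at the links in $\cD_n$. At a gate of colour $2$ in $\cD_n$, equation \eqref{opp} holds for $z_1$, and $y(1-2x)\le0$ by minimality. Thus $z_1(i)\le\frac12\sup z_1^+$, the supremum being over the nodes of colour $2$. Since $z_*<0$, it follows that $z_1\le0$ on colour $2$. On each pair of colour $1$, the sum of $z_1$ is $1$ inside $\cD_n$ and negative outside. So \eqref{hub} holds for $k=1$ with $\le$ in place of equality. The equation at state $1$ now gives $h_1(\xi_1,s_{0,1})\ge0$. Therefore $\rho^v_{1,n}\le G_1(s_{0,1})$, which proves \eqref{claim}.

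We have shown that $\mathrm{err}_{n(m)}\ge(\min G_1')(\chi-\chi_m)$ for large $m$. Also $\varepsilon_{n(m)}\le\varepsilon_m$. It remains to arrange that $(\chi-\chi_m)/\varepsilon_m\to\infty$.

(1) We use a sequence of the kind introduced by Specker \cite{Sp}. Let $\mathsf P_1,\mathsf P_2,\dots$ be a standard enumeration of the partial computable functions on the nonnegative integers. Let $\chi_m$ be the sum of $2^{-e-l}$ over all $1\le e,l\le m$ such that $\mathsf P_e(l)$ halts within $m$ steps with a value less than $m$. Given a rate, choose $e$ with $\mathsf P_e(l)=\min\{m:\varepsilon_m\le4^{-l}\}$ for all $l$. For each $m$, let $l\geq1$ be least with $\mathsf P_e(l)\ge m$. Then $l\to\infty$ as $m\to\infty$. The term $(e,l)$ is counted in $\chi$ but not in $\chi_m$. Moreover $\varepsilon_m\le4^{1-l}$ once $l\ge2$. So $(\chi-\chi_m)/\varepsilon_m\ge2^{l-e-2}\to\infty$.

(2) Let $l(m)$ be the largest $l\ge0$ with $\varepsilon_m\le4^{-l}$, or $0$ if there is none. Put $\chi_m=1-2^{-l(m)}$. Then $\chi=1$, and $(\chi-\chi_m)/\varepsilon_m\ge2^{l(m)}$ for large $m$. The only fixed point of $F$ is $(1,0)$, for which all $\tau_n$ and all links vanish. So the network has only one solution, and Lemma \ref{game} gives the asserted uniqueness.
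\end{proof}

\section{Examples}
We finish with two examples that apply to every method of computation. A rational $\theta\notin\{0,1\}$ is fixed. For $\theta=2$ the players share one running cost and the second is twice as risk averse. For $\theta=-1$ their running costs have a constant sum.

\begin{example}\label{ex1}
Identify nonnegative integers with rationals by a computable bijection. For each $e\ge1$ such that $\mathsf P_e(e)$ halts, remove from $[0,1]$ the open interval of radius $2^{-e-2}$ about the rational $\mathsf P_e(e)$. Call the remainder $A$. Following \cite{Or}, \cite{Ba}, put
\[
Z=G\big((A\times[0,1])\cup([0,1]\times A)\big).
\]
\end{example}

\begin{proposition}\label{noncomp}
There is a periodic game of ratio $\theta$ with $\cE=Z$. No stationary equilibrium of this game has a computable pair of costs, and none is a computable point of $X$.
\end{proposition}

\begin{proof}
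The removed intervals have total length at most $\frac12$. So $A$ is nonempty, and it is effectively closed by construction. If $t$ is computable, then some $\mathsf P_e$ satisfies $|\mathsf P_e(l)-t|<2^{-l-2}$ for all $l$, and so $t\notin A$. The functions $G_k$ are computable and strictly increasing, so their inverses are computable too. Thus $Z$ is nonempty, connected and effectively closed, and it has no computable point. Theorem \ref{real} gives the game. By Lemma \ref{eig}, a computable equilibrium would have computable costs.
\end{proof}

By Theorem \ref{conv}(2), each player of this game has a computable cost in some stationary equilibrium. The two players never have one in the same equilibrium.

\begin{example}
For $e\ge1$ put $d_e=2^{-t}$ if $\mathsf P_e(e)$ halts at step $t$ with value $0$. Put $d_e=-2^{-t}$ if it halts at step $t$ with another value, and $d_e=0$ if it does not halt. The map $s\mapsto(\sigma(s_1+d_e),0)$ is computable, uniformly in $e$. Let $\mathcal G_e$ be the periodic game built from it in Section 3. Its finite description can be computed from $e$.
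\end{example}

\begin{proposition}\label{undec}
Let $\epsilon=(G_1(1)-G_1(0))/3$. No algorithm returns, for every periodic game of ratio $\theta$ with $\cE\subset Q$, a rational within $\epsilon$ of the cost of player $1$ in some stationary equilibrium.
\end{proposition}

\begin{proof}
In $\mathcal G_e$ that cost is $G_1(1)$ if $\mathsf P_e(e)=0$, and it is $G_1(0)$ if $\mathsf P_e(e)$ halts with another value. Fix a rational $r$ strictly between $G_1(0)+\epsilon$ and $G_1(1)-\epsilon$. Given such an algorithm, put $f(e)=1$ if its answer for $\mathcal G_e$ exceeds $r$, and $f(e)=0$ otherwise. Then $f$ is total and computable, and $f(e)\ne\mathsf P_e(e)$ for every $e$. Taking for $e$ an index of $f$ gives a contradiction.
\end{proof}

\end{document}
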